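# Change of Variables Is Complete for Piecewise Analytic Probabilistic Programs of Ground Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to show that two probabilistic programs agree is to give a volume-preserving change of variables between their random choices. We prove that this method is complete, and that the change of variables can be generated from the source code. The programs may use higher-order functions, general recursion, branching, continuous sampling and scoring, but their inputs and outputs are tuples of reals. We assume exact real arithmetic, computable analytic primitives with derivative rules, and a primitive for the limit of Newton's method. The generated programs also read a random seed, almost every value of which is correct for all inputs.

Our main theorem compiles each program into an invertible, measure-preserving map from almost all of its weighted runs onto the region under its density. Composing two such maps matches as many runs as any coupling can. So two programs are equivalent exactly when a generated program and its inverse halt almost everywhere. For programs of finite mass and any semi-decidable relation between their outputs, generated bijections come arbitrarily close to the best measurable coupling. We also obtain a disintegrator that succeeds on every program in this class. Counterexamples show that neither root finding, nor the restriction on output types, nor the approximation in the relational theorem can be dropped. We make no claims about running time.

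## I. Introduction

This paper shows that whenever two piecewise analytic probabilistic programs denote the same measure on $\mathbb R^n$, one is a reparameterization of the other. Once root finding is available, the reparameterization is itself a program. Our starting point is the language that Huot, Lew, Mansinghka and Staton [1] interpret in ωPAP spaces. It is a call-by-value PCF with reals, `sample`, `score`, and primitives that are piecewise analytic under analytic partition (PAP) [2].

### A. From Samplers to Measures

Huot et al. give a program two meanings: a weighted sampler, and the measure obtained by integrating it. Integration identifies many different samplers. For example, both of

```
sample        let a = sample in let b = sample in max(a,b)^2
```

denote the uniform distribution. This can be seen without computing an integral. Send $(a,b)$ to $(a^2,\ b/2a)$ if $b<a$, and to $(b^2,\ 1/2+a/2b)$ if $a<b$. Up to null sets, this is a bijection of the unit square with Jacobian determinant $\pm1$. It turns each run of the second program into a run of the first with the same output.

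Arguments of this kind are used to prove program equivalences [3], [4], to build couplings [5], to verify differential privacy [6], and to design MCMC moves [7]. They replace a claim about integrals by a claim about a deterministic program. But can every true equivalence be proved this way?

Rokhlin's theory [8] supplies measurable bijections, but these need not have Jacobians and cannot be run. If we ask for computable maps and allow all computable primitives, the answer is no. Barmpalias and Zhang [9, Thm. 4.4] construct a computable map $f$ on bit streams that preserves the uniform measure, yet which no randomized algorithm inverts with positive probability. Thus $\omega$ and $f(\omega)$ have the same law, but no algorithm turns runs of the first sampler into runs of the second.

We show that piecewise analyticity removes this obstruction, even under unrestricted recursion.

### B. Programs as Flows

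Huot et al. prove that every program of type $\mathbf{real}^n$ has a density with respect to a sum of Hausdorff measures. We prove that the program can be *rearranged into* its density. Almost every run is encoded, invertibly and without changing measure, as four things: a dimension $d$, the output $y$, a height $u$ below the density at $y$, and a stream of uniform samples.

The set of codes is therefore determined, up to null sets, by the measure alone. To translate between two programs, we encode with one and decode with the other.

### C. Summary

The following results concern programs with ground inputs and outputs, in the calculus of Section II.

- Every program can be compiled into an encoder and a decoder (Theorem III.1). This gives a total disintegrator, and removes `score` when the normalizing constant is known (Corollaries III.2 and III.3).
- For any two programs we generate an optimal output-preserving change of variables. It witnesses every true equivalence, refinement and total variation bound (Theorem IV.1).
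- For finite measures, changes of variables computed by programs are complete for all semi-decidable relations between outputs, up to arbitrarily small error (Theorem IV.3).
- Four counterexamples mark the limits of these results (Proposition IV.4).

## II. Programs, Runs and Translators

### A. Core Calculus

We use the probabilistic language of [1, §IV], with natural numbers and finite lists added. Reals are exact. The operations on them are $<$, $=$, the inclusion of the naturals, and a finite set $\Sigma\supseteq\{+,-,\times,\div\}$ of analytic functions with open domains. A primitive diverges outside its domain. Real constants are treated as extra inputs.

Call a function *effective* if its domain is a computably enumerable union of rational open boxes, and a Turing machine can approximate its value there to any precision from approximations of the argument. We assume:

- **(A1)** Each partial derivative of each $f\in\Sigma$ is given on $\operatorname{dom}f$ by a term over $\Sigma$ and $\mathbb Q$.
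- **(A2)** Each $f\in\Sigma$ is effective.

Arithmetic together with $\exp,\log,\sin,\cos$ is an example. We add one further primitive.

**Definition II.1 (expression).** *Expressions* are built by composition from variables, rationals, the functions in $\Sigma$, and components of *Newton nodes*. Given $d$ expressions $E(p,x)$ with $x\in\mathbb R^d$, the node $\mathsf N_E(p,x_0)$ iterates

$$x\mapsto x-(\partial_xE(p,x))^{-1}E(p,x)$$

from $x_0$. It is defined when all iterates are defined and converge to a *nonsingular root*, that is, a point $x$ with $E(p,x)=0$ and $\partial_xE(p,x)$ invertible. Its value is that root.

The primitive `newton` takes a natural number coding $E$, and lists $p$ and $x_0$. It returns $\mathsf N_E(p,x_0)$. By Lemma II.1 below, it is a partial PAP function for each code.

**Remark II.1 (arbitrary PAP primitives).** A program of [1] involves only countably many analytic functions, as the pieces and guards of its primitives. Let $\Sigma$ consist of arithmetic, these functions and their iterated derivatives, called through a natural-number index. Then (A1) holds. Also (A2) holds uniformly relative to an oracle, which a program can read from the digits of one real constant. Each PAP primitive becomes a search for the piece containing its argument. Our proofs use nothing more, so the positive results also apply to these programs, with witnesses in this enlarged language.

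### B. Runs

Unless stated otherwise, programs have type $\theta:\mathbf{real}^a\vdash t:\mathbf{real}^n$. They may use higher types internally, and need not halt.

Let $\mathbb I=[0,1)^{\mathbb N}$ carry the uniform product measure. Run $t$ on input $\theta$, reading its samples from $\omega\in\mathbb I$. Let $w_t(\theta,\omega)$ be the product of its scores, with negative scores counted as $0$. Put $w_t=0$ if it diverges.

**Definition II.2 (run).** The set of *runs* of $t$ at $\theta$ is

$$R_t=\{(r,\omega)\in[0,\infty)\times\mathbb I\;:\;r<w_t(\theta,\omega)\}.$$

It carries the product $\Lambda$ of Lebesgue measure and the uniform measure. Each run has an output $\operatorname{out}_t(r,\omega)\in\mathbb R^n$, and a *trace*, the finite list of samples that it reads.

The denotation $[\![t]\!]$ is the image of $\Lambda|_{R_t}$ under $\operatorname{out}_t$. This is the measure semantics of [1], which also represents the weight by an extra coordinate. We usually leave $\theta$ implicit.

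### C. Computing with Expressions

The lemmas in the rest of this section are proved in Appendix A.

**Lemma II.1.** *Every expression $e$ denotes an analytic function on an open set. Uniformly in $e$:*

1. *Its partial derivatives are given on its domain by expressions that can be computed from $e$.*
2. *It is effective, and a program can evaluate it exactly on its domain.*
3. *Given a real vector $p$ and a closed rational box $K$, a program can semi-decide whether $e(p,\cdot)$ is defined and positive on $K$.*

*Every nonsingular root of $E(p,\cdot)$ equals $\mathsf N_E(p,x_0)$ for all $x_0$ close enough to it.*

We also need to decide whether an expression vanishes identically. For this we use a *seed* $\xi\in(0,1)^{\mathbb N}$. Let $e(p,z)$ be an expression with $p\in\mathbb R^a$, and let $B\subseteq\mathbb R^k$ be a rational open box. Split the first $(a+1)k$ entries of $\xi$ into $a+1$ points of the unit cube, and rescale them to points $z_0,\dots,z_a\in B$.

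**Lemma II.2 (identity test).** *Almost every seed has the following property. For all $e$, $B$ and $p$ such that $e(p,\cdot)$ is defined on $B$, this function vanishes on $B$ if and only if it vanishes at $z_0,\dots,z_a$.*

A *seeded program* is a deterministic program that uses a seed only to make such tests, each counted as one step. Almost all seeds make it compute the same partial function, which we call the function it computes. The seed can be generated on demand with `sample`.

A *guard* is a condition $e>0$ or $e=0$ on an expression. It includes the requirement that $e$ be defined. The next lemma is symbolic execution, as in [10].

**Lemma II.3 (paths).** *From $t$ one can computably enumerate a set of paths. A path consists of a number $m$, finitely many guards, and expressions $F=(F_1,\dots,F_n)$ and $w$, all in the variables $\theta,\omega_1,\dots,\omega_m$. Each $(\theta,\omega)$ satisfies the guards of at most one path, and of exactly one if and only if $w_t(\theta,\omega)>0$. In that case $t$ reads $m$ samples, returns $F$ and has weight $w$.*

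### D. Translators

Programs read streams one entry at a time. They return a stream by giving a finite list and the length of the prefix that it replaces. If the two lengths are always equal, we say that the program works *in place*.

**Definition II.3 (translator).** A *translator* from $s$ to $t$ is a pair of seeded programs working in place. For every $\theta$, they must compute a partial injection $T:R_s\rightharpoonup R_t$ and its inverse, and $T$ must preserve $\Lambda$ between its domain and its range.

Translators compose. The last requirement amounts to the usual Jacobian condition.

**Lemma II.4.** *Fix $\theta$, and let $T$ and $T^{-1}$ be computed in place by seeded programs. Almost every point of $\operatorname{dom}T$ has a neighborhood $V\times\mathbb I$, with $V\subseteq\mathbb R^{1+M}$ open, on which the program takes a single path. There $T(z,\tau)=(\varphi(z),\tau)$ with $\varphi$ analytic. The map $T$ preserves $\Lambda$ if and only if $|\det D\varphi|=1$ on all such neighborhoods, for both $T$ and $T^{-1}$.*

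Since the path is constant on $V$, automatic differentiation computes $D\varphi$ correctly there.

## III. Reasoning about a Single Program

### A. Encoding and Decoding

Let $\mathcal H^d$ be $d$-dimensional Hausdorff measure, normalized to agree with Lebesgue measure on $\mathbb R^d$. A *code* is a tuple

$$(d,y,u,\sigma)\in\{0,\dots,n\}\times\mathbb R^n\times[0,\infty)\times\mathbb I.$$

Codes carry the measure

$$\Gamma(A)=\sum_{d=0}^n\int\Lambda\{(u,\sigma):(d,y,u,\sigma)\in A\}\,\mathcal H^d(dy).$$

**Theorem III.1 (programs are flows).** *From any program $\theta:\mathbf{real}^a\vdash t:\mathbf{real}^n$ of the core calculus, one can compute seeded programs $\mathsf{enc}_t$ and $\mathsf{dec}_t$. For every $\theta$ there are Borel functions $\rho_t^d:\mathbb R^n\to[0,\infty]$ with the following properties.*

1. *The two programs compute mutually inverse bijections between a subset of $R_t$ with null complement and the set*
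$$C_t=\{(d,y,u,\sigma):u<\rho_t^d(y)\}.$$
*They diverge outside these sets.*
2. *The component $y$ of the code of a run is the output of that run.*
3. *The bijection carries $\Lambda$ to $\Gamma$. In particular, $[\![t]\!]=\sum_d\rho_t^d\,\mathcal H^d$.*
4. *If a run $(r,\omega)$ reads $m$ samples, its code has $d\le m$ and $\sigma_{j-d}=\omega_j$ for all $j>m$.*
5. *The set $\{\rho_t^d>0\}$ is a countable union of compact sets of finite $\mathcal H^d$ measure. Hence it is $\mathcal H^{d'}$-null for $d'>d$.*

The proof is given in Appendix B. In outline, we split the traces into open cells on which the output has constant rank $d$. Given $y$, Newton's method lists disjoint tiles that exactly cover the runs in these cells with output $y$. Each tile is a copy of a cube of rational volume. Laying these volumes end to end produces the interval $[0,\rho_t^d(y))$. Neither program ever needs the value of the density.

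### B. Consequences for Inference

**Corollary III.2 (total disintegration).** *From $t$ one can compute an almost surely halting probabilistic program with inputs $\theta,d,y$. It denotes a measure $\kappa_{d,y}$ of mass $\rho_t^d(y)$, concentrated on traces of $t$ with output exactly $y$. For every Borel $h\ge0$,*

$$\int_{R_t}h(\mathrm{trace})\,d\Lambda=\sum_d\int\Big(\int h\,d\kappa_{d,y}\Big)\mathcal H^d(dy).$$

*Suppose $[\![t]\!]$ is finite, and let $d(y)$ be the least $d$ with $\rho_t^d(y)>0$. Then, for $[\![t]\!]$-almost every $y$, normalizing $\kappa_{d(y),y}$ gives the conditional distribution of the trace given the output $y$.*

*Proof.* Sample $b$, put $u=b/(1-b)$, and score $(1-b)^{-2}$, so that $u$ is distributed by Lebesgue measure. Generate $\sigma$ and the seed on demand. Choose $k\ge1$ with probability $2^{-k}$, and run $\mathsf{dec}_t$ for $k$ steps; each step of the decoder in Appendix B terminates. If it halts at exactly step $k$, score $2^k$ and return the trace of the decoded run. Otherwise score $0$.

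Items 1–3 of the theorem give the mass, the support and the displayed identity. By item 5, the $d$-th integral can be restricted to $\{y:d(y)=d\}$. These sets are disjoint. When $[\![t]\!]$ is finite, $0<\rho_t^{d(y)}(y)<\infty$ holds $[\![t]\!]$-almost everywhere, which gives the last claim. ∎

The weight of this program is thus a nonnegative unbiased estimator of the Hausdorff density.

**Corollary III.3 (eliminating `score`).** *Let $Z$ be the total mass of $[\![t]\!]$. One can compute a score-free program that denotes $[\![t]\!]$ whenever $Z\le1$. One can also compute a score-free program that, given $Z\in(0,\infty)$ as an extra input, samples exactly from $[\![t]\!]/Z$.*

*Proof.* Apply Theorem III.1 to $t$ with its output discarded. Then $n=0$, and the set of codes is $[0,Z)\times\mathbb I$. Draw $u$ uniformly from $[0,1)$ in the first case, and from $[0,Z)$ in the second. Draw $\sigma$ on demand, decode, and replay $t$ on the resulting run, ignoring its scores. ∎

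No bound on the weights is needed here.

## IV. Reasoning about Pairs of Programs

### A. Completeness of Change of Variables

**Theorem IV.1.** *Let $\theta:\mathbf{real}^a\vdash s,t:\mathbf{real}^n$ be programs of the core calculus. Then*

$$T_{s,t}=\mathsf{dec}_t\circ\mathsf{enc}_s$$

*is an output-preserving translator, with inverse $T_{t,s}$. For every $\theta$:*

1. *$[\![s]\!]\le[\![t]\!]$ if and only if $T_{s,t}$ halts on almost every run of $s$.*
2. *$[\![s]\!]=[\![t]\!]$ if and only if some output-preserving translator has domain almost all of $R_s$ and range almost all of $R_t$. In that case $T_{s,t}$ is one.*
3. *If $[\![s]\!]$ is finite, then*
$$\Lambda(R_s\setminus\operatorname{dom}T_{s,t})=\sup_{A\ \mathrm{Borel}}\big([\![s]\!](A)-[\![t]\!](A)\big).$$

*Proof.* By Theorem III.1, $T_{s,t}$ is a measure-preserving bijection from $\mathsf{dec}_s(C_s\cap C_t)$ to $\mathsf{dec}_t(C_s\cap C_t)$. It preserves outputs, and its inverse is $T_{t,s}$. Encoding shifts the unread samples $d$ places to the left, and decoding shifts them back. So it works in place: if the two runs read $m$ and $m'$ samples, only $r$ and the first $\max(m,m')$ samples change. Moreover,

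$$\Lambda(R_s\setminus\operatorname{dom}T_{s,t})=\Gamma(C_s\setminus C_t)=\sum_d\int(\rho_s^d-\rho_t^d)^+\,d\mathcal H^d,\tag{1}$$

where $(\infty-\infty)^+=0$.

Put $S_d=\{\rho_s^d+\rho_t^d>0\}$ and $Y_d=S_d\setminus\bigcup_{e<d}S_e$. The sets $Y_d$ are disjoint. By item 5 of Theorem III.1, $\mathcal H^d(S_d\setminus Y_d)=0$, and the measure $\beta=\sum_d\mathcal H^d|_{Y_d}$ is σ-finite. Define $f_s=\rho_s^d$ and $f_t=\rho_t^d$ on $Y_d$. Then $[\![s]\!]=f_s\beta$ and $[\![t]\!]=f_t\beta$, and (1) equals $\int(f_s-f_t)^+d\beta$.

If this integral vanishes, then $[\![s]\!]\le[\![t]\!]$. Conversely, suppose $[\![s]\!]\le[\![t]\!]$. On any subset $A$ of $\{f_s>f_t,\ f_t\le k\}$ with finite $\beta$ measure, we have $\int_Af_s\,d\beta\le\int_Af_t\,d\beta<\infty$. This forces $\beta(A)=0$. Countably many such sets cover $\{f_s>f_t\}$ up to a null set, which proves 1.

Applying 1 in both directions gives the forward implication of 2. The reverse implication follows by pushing $\Lambda$ forward along the outputs. In 3, the supremum is attained at $A=\{f_s>f_t\}$, where it equals (1). ∎

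Suppose $s$ and $t$ are score-free and halt almost surely. Then the probability that $T_{s,t}$ diverges on uniform input is exactly their total variation distance. No coupling makes the outputs agree more often.

**Corollary IV.2 (privacy alignments).** *Let $t$ be score-free and almost surely halting. One can compute a seeded program that, given $\theta,\theta'$ and $c=e^{\varepsilon}$, computes a partial injection of $[0,1)\times\mathbb I$ into itself with Jacobian determinant $\pm1/c$ almost everywhere. It sends runs of $t(\theta)$ to runs of $t(\theta')$ with the same output. Its probability of divergence is the least $\delta$ such that*

$$[\![t]\!](\theta)(A)\le e^\varepsilon[\![t]\!](\theta')(A)+\delta\quad\text{for all Borel }A.$$

*Proof.* Apply Theorem IV.1 to $t(\theta)$ and to the program that scores $c$ and then runs $t(\theta')$. Divide the resulting coordinate $r$ by $c$. ∎

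These alignments are more general than those expressible in [6]. In particular, they may use noise that the mechanism never reads.

### B. Arbitrary Relations between Outputs

Relational logics prove postconditions other than equality. Let $S\subseteq\mathbb R^n\times\mathbb R^{n'}$ be *semi-decidable*, meaning that it is the halting set of a deterministic program, which may depend on $\theta$. The best that any coupling can achieve is

$$\operatorname{val}(S)=\sup_\gamma\gamma(S).$$

Here $\gamma$ ranges over all Borel measures whose marginals are at most $[\![s]\!]$ and $[\![t]\!]$. A translator $T$ *respects* $S$ if $(\operatorname{out}_s z,\operatorname{out}_tTz)\in S$ for all $z\in\operatorname{dom}T$. Such a translator gives a measure $\gamma$, so $\Lambda(\operatorname{dom}T)\le\operatorname{val}(S)$.

**Theorem IV.3.** *From programs $s:\mathbf{real}^n$ and $t:\mathbf{real}^{n'}$ of the core calculus, and a program semi-deciding $S$, one can compute a sequence $T_1,T_2,\dots$ of translators that respect $S$. For every $\theta$ at which $[\![s]\!]$ and $[\![t]\!]$ are finite,*

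$$\sup_i\Lambda(\operatorname{dom}T_i)=\operatorname{val}(S).$$

The proof is given in Appendix C. The difficulty is that $S$ may be null for the product measure, while $\gamma$ may be singular even inside $S$. We show that $\gamma$ can be replaced by a finite mixture of analytic pieces lying exactly in $S$, while moving its marginals only slightly in total variation.

### C. Limits of the Method

**Proposition IV.4.**

1. *Theorem IV.1(2) fails for $\Sigma=\{+,-,\times,\div\}$ if `newton` is removed.*
2. *Two equivalent loop-free arithmetic programs with real constants need not be related by any semialgebraic change of finitely many variables.*
3. *Theorem IV.1(2) fails for outputs of type $\mathbf{nat}\to\mathbb B$.*
4. *The value $\operatorname{val}(S)$ need not be attained by any translator that respects $S$.*

*Proof.* (1) Take the two programs of Section I-A. A translator from the first to the second must produce $\sqrt{\omega_1}$ as one of the first two samples. Without `newton`, the maps $\varphi$ of Lemma II.4 are rational. No rational function agrees with $\sqrt{\omega_1}$ on a set of positive measure.

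(2) Let $s$ return the indicator of $\omega_1^2+\omega_2^2<1$, and let $t$ return that of $\omega_1<\theta$. For $\theta\in[0,1]$, they are equivalent exactly when $\theta=\pi/4$. A semialgebraic change of variables would restrict to a $C^1$ diffeomorphism with Jacobian $\pm1$ between dense open semialgebraic subsets of these two regions in a cube. Such subsets have full measure. Quantify existentially over the real coefficients in the formulas defining the map and the subsets. This defines $\{\pi/4\}$ in the real field without parameters. By the Tarski–Seidenberg theorem, $\pi$ would be algebraic.

(3) Write $b_k(c)$ for the $k$-th binary digit of $c$, for $k\ge1$. Let $s$ sample $c$ and return $\lambda k.\,b_{2k+2}(c)$. Let $t$ sample $c$ and return $\lambda k.\,b_{k+1}(c)$. The map $W(c)=\sum_{k\ge1}2^{-k}b_{2k}(c)$ preserves Lebesgue measure. For almost every $c$, the function returned by $s$ at $c$ is the one returned by $t$ at $W(c)$. So the two programs denote the same measure in the model of [1].

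An output-preserving translator must produce $W(\omega_1)$ as its first sample. By Lemma II.4 and Fubini's theorem, $W$ would then agree almost everywhere on some interval with a continuous function. But $W$ has unequal one-sided limits at each $j/2^{2k-1}\in(0,1)$ with $j$ odd, and these points are dense.

(4) Let $s$ be `sample`, and let $t$ be a fair coin with values $0$ and $1$. Let $U\subset[0,1]$ be the complement of the Smith–Volterra–Cantor set. It is open, dense and semi-decidable, and has measure $1/2$. Put $S=(U\times\{0\})\cup(\mathbb R\times\{1\})$. The law of $(x,\mathbf 1_{x\notin U})$ shows that $\operatorname{val}(S)=1$.

A translator attaining this value must send almost every run with $\omega_1\in U$ to output $0$. It sends half of all runs to output $1$. That set of runs is the halting set of a seeded program, so it has nonempty interior by Lemmas II.3 and A.1. This interior meets $\{\omega_1\in U\}$ in positive measure, a contradiction. ∎

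## V. Related Work and Discussion

**Summary.** At ground types, the passage from samplers to measures in [1] forgets a change of variables and nothing else. With root finding, that change of variables can be generated. The results reduce equivalence to almost-sure termination; they do not decide it. The generated programs use exhaustive search and exact equality tests, and we prove no bounds on their cost.

**Change of variables as a proof method.** Wand et al. [3] and Baudart et al. [4] prove equivalences using measure-preserving maps of the random source. Theorem IV.1 gives a converse to this style of argument at ground types. Cusumano-Towner et al. [7] let users write bijections of traces, and obtain the Jacobians by automatic differentiation. The name "translator" comes from [11]. Our theorem resembles the conjecture of Kontsevich and Zagier [12] that equal periods are related by elementary transformations. It does not bear on that conjecture, since we allow countably many pieces.

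**Couplings.** Strassen's theorem [13] characterizes when a measurable coupling exists. Its version for countable spaces is used in a recent relative completeness theorem for probabilistic relational Hoare logic [14]. Barthe et al. [5] extract a coupling program from a given proof. Theorem IV.3 produces invertible witnesses for continuous programs from their code alone. It does not provide a compositional logic.

**Isomorphism theorems.** The measurable prototype of Theorem III.1 is Rokhlin's [8]. Hoyrup and Rojas [15] give computable isomorphisms between computable probability spaces and measures on Cantor space. Our isomorphism must also commute with a given output map, which is impossible for general computable maps by [9]. Coupling two measures through the regions under their densities is classical, as is laying out probabilities as consecutive intervals.

**Disintegration.** Existing symbolic disintegrators [16], [17] are partial, and conditioning is not computable for general computable distributions [18]. Radul and Alexeev [19] proposed Hausdorff base measures, and [1] proved that they suffice. Saad [20] derives a Bayes rule for program traces from the coarea formula, with a mathematical rather than algorithmic scope. Solving for the random choices and weighting by a Jacobian is also the idea behind Optimization Monte Carlo [21]. Our formula (2) below belongs to this line of work. What we add is the exact, computable tiling of the fibers, which turns that formula into an invertible program.

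## Appendix A. Expressions and Paths

Call $z$ a *thin zero* of an analytic function $h$ if $h(z)=0$ but $h$ vanishes on no neighborhood of $z$.

**Lemma A.1.** *At a thin zero $z$ of $h$, some iterated partial derivative $g$ of $h$ (possibly $h$ itself) has $g(z)=0$ and $\nabla g(z)\ne0$. A set defined by finitely many analytic guards differs from its interior by a null set.*

*Proof.* Take a derivative of least order that is nonzero at $z$, and omit one differentiation. This gives $g$. The thin zeros therefore lie in countably many hypersurfaces, and form a null set. A point that satisfies the guards, and is not a thin zero of any of them, is an interior point. ∎

**Proof of Lemma II.1.** Define the *depth* of an expression as the nesting depth of Newton nodes inside the bodies $E$ of other nodes. Composition does not raise the maximum depth. We argue by induction on depth, and then on structure. We also show that differentiation does not raise depth.

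Items 1 and 2 hold for $\Sigma$ by (A1) and (A2), and are preserved by composition. So consider a node $\mathsf N_E$, and let $G_p$ be its iteration map. By induction, $G_p$ and $DG_p$ are given by effective expressions of lower depth. Use the maximum norm. We claim that $\mathsf N_E(p,x_0)$ is defined if and only if, for some $k$ and some closed rational cube $K$:

- $G_p^k(x_0)$ is defined and lies in the interior of $K$;
- $G_p$ is defined on $K$ and maps $K$ into its interior;
- $\|DG_p\|<1/2$ on $K$.

If these conditions hold, the iterates converge to the unique fixed point of $G_p$ in $K$, which is a nonsingular root. Conversely, a nonsingular root $x^*$ has $G_p(x^*)=x^*$ and $DG_p(x^*)=0$. So the last two conditions hold for any rational cube of small enough radius $\eta$ whose center is within $\eta/4$ of $x^*$. Iterates converging to $x^*$ enter its interior. This proves the claim, and also the last sentence of the lemma.

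By compactness of $K$, the conditions define a computably enumerable union of open boxes in $(p,x_0)$. The contraction gives a computable error bound, so the node is effective. By uniqueness of the root in $K$, the node is locally constant in $x_0$, and in $p$ it agrees locally with the analytic implicit function. Its derivative in $p$ is $-(\partial_xE)^{-1}\partial_pE$ evaluated at $(p,\mathsf N_E(p,x_0))$, which is an expression of no greater depth. Exact evaluation is by an interpreter that calls `newton`.

For item 3, enumerate rational open boxes whose union is $\{e>0\}$. Halt when finitely many of them cover $\{p\}\times K$. ∎

**Proof of Lemma II.2.** We use a dimension count of the kind found in [22]. The case $k=0$ is trivial. Suppose that $e(p,\cdot)$ vanishes at every $z_i$ but not on all of $B$. Since $B$ is connected, each $z_i$ is a thin zero. By Lemma A.1 there are iterated $z$-derivatives $g_i$ of $e$ with

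$$g_i(p,z_i)=0,\qquad\nabla_zg_i(p,z_i)\ne0\qquad(0\le i\le a).$$

These $a+1$ equations in $(p,z_0,\dots,z_a)$ have independent gradients. So they define a manifold of dimension

$$a+(a+1)k-(a+1)=(a+1)k-1.$$

Its projection to $(z_0,\dots,z_a)\in\mathbb R^{(a+1)k}$ is null. There are only countably many choices of $e$, $B$ and $g_0,\dots,g_a$. ∎

**Proof of Lemma II.3.** Run $t$ with expressions in place of reals, keeping all other data concrete. Treat the real operations as follows.

- The $j$-th call to `sample` returns the variable $\omega_j$.
- A real primitive or `newton` builds new expressions $e$. It records the guard $1+e^2>0$ for each, which says that $e$ is defined.
- A comparison branches three ways on the sign of the difference, recording the corresponding guard.
- `score` $e$ records $e>0$ and multiplies the weight by $e$.

Enumerate the halting branches breadth first. By induction on the number of steps, a concrete execution with positive scores follows a branch exactly when it satisfies that branch's guards. Distinct branches have incompatible guards. ∎

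The same argument applies to a seeded program once the seed is fixed. Entries of the seed are constants, and entries of the input stream become variables as they are read. In particular, seeded programs compute Borel maps.

**Proof of Lemma II.4.** The domain of $T$ is a countable union of sets $A\times\mathbb I$, one for each path. Each $A$ is defined by finitely many guards, and $T=\varphi\times\mathrm{id}$ on $A\times\mathbb I$. Lemma A.1 gives the neighborhoods.

On each neighborhood $\varphi$ is injective. So the image of a Borel set $B\subseteq V$ has volume $\int_B|\det D\varphi|$. If $T$ preserves $\Lambda$, this forces $|\det D\varphi|=1$, and likewise for $T^{-1}$.

Conversely, suppose that all these determinants are $\pm1$. Then $T$ preserves measure outside a null subset $N$ of its domain, and $T^{-1}$ does so outside a null subset $N'$ of the range. The set $T(N)\setminus N'$ is mapped into $N$ without change of measure. So $T(N)$ is null, and $T$ preserves $\Lambda$. ∎

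## Appendix B. Proof of Theorem III.1

Fix $\theta$; all procedures below take it as an input. A program *lists* a set if it runs forever in terminating steps, each emitting at most one element, and eventually emits every element. Searches are interleaved in a fixed order. An expression is evaluated exactly only at points where it is known to be defined.

### A. Cells

Take a path $\pi$ with $m$ samples, output $F$ and weight $w$. Order the square minors of the $n\times m$ matrix $D_\omega F$ so that larger minors come first. The last is the empty minor, whose value is $1$.

A *label* $c=(\pi,I,J)$ selects the minor with rows $I$ and columns $J$. Its *rank* is $d=|I|=|J|$. Its guards are:

- the guards of $\pi$;
- the vanishing of every earlier minor;
- the positivity of the square of the selected minor.

The *cell* $U_c$ is the interior of the subset of $(0,1)^m$ defined by these guards. On $U_c$, the map $F$ has constant rank $d$. By Lemmas II.3 and A.1, the sets $U_c\times\mathbb I$ are disjoint and cover almost every stream of positive weight. Hence

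$$R^\circ=\{(r,\omega)\in R_t:(\omega_1,\dots,\omega_m)\in U_c\text{ for some }c\}$$

has null complement in $R_t$.

A *patch* of $c$ is a rational open box $B$ with $\overline B\subseteq(0,1)^m$ that satisfies two conditions. First, on $\overline B$ all guard expressions are defined and all strict guards hold. Second, the equality guards hold throughout $B$. The patches of $c$ have union $U_c$. The first condition is semi-decidable by Lemma II.1, and the second is then decidable by Lemma II.2. So a seeded program lists all pairs $(c,B)$.

### B. Fibers

Write a point of $U_c$ as $(x,v)$, where $x\in\mathbb R^d$ collects the coordinates in $J$. Put

$$\Delta=\sqrt{\det\big((\partial_xF)^{\mathsf T}\partial_xF\big)},$$

with $\Delta=1$ if $d=0$. It is positive on $U_c$, because the selected minor is nonzero. It is an expression, because $\sqrt p$ is the Newton node for $x^2-p$ started at $1$.

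For $y\in\mathbb R^n$, define a set and a measure on it:

$$X_c(y)=\{(x,v,q):(x,v)\in U_c,\ F(x,v)=y,\ 0\le q<w/\Delta\},$$

$$\lambda_{c,y}(A)=\iint\#\{x:(x,v,q)\in A\}\,dv\,dq.$$

Under $r=q\Delta$, the points of $X_c(y)\times\mathbb I$ are exactly the runs in the cell $c$ with output $y$.

**Lemma B.1.** *The set $F(U_c)$ is a countable union of compact sets of finite $\mathcal H^d$ measure. For every Borel $h\ge0$,*

$$\int_{U_c}\int_0^wh(x,v,r)\,dr\,dx\,dv=\int\Big(\int_{X_c(y)}h(x,v,q\Delta)\,d\lambda_{c,y}\Big)\mathcal H^d(dy).\tag{2}$$

*Proof.* By the constant rank theorem, each point of $U_c$ has a compact neighborhood whose image lies in a $d$-dimensional submanifold. This gives the first claim.

We use the area formula [23, §3.2]. It says that if $f:O\to\mathbb R^n$ is $C^1$ on an open set $O\subseteq\mathbb R^d$, with $d\le n$, and $g\ge0$ is Borel, then

$$\int_Og\,\sqrt{\det(Df^{\mathsf T}Df)}\,dx=\int\sum_{x\in f^{-1}(y)}g(x)\,\mathcal H^d(dy).$$

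For fixed $v$, apply this to $f=F(\cdot,v)$ and

$$g(x)=\int_0^{w/\Delta}h(x,v,q\Delta)\,dq=\frac1\Delta\int_0^wh(x,v,r)\,dr.$$

The resulting sum is jointly Borel in $(y,v)$, since $(x,v)\mapsto(F(x,v),v)$ is continuous and locally injective. It vanishes unless $y\in F(U_c)$, where $\mathcal H^d$ is σ-finite. Integrating over $v$ and applying Tonelli's theorem gives (2). ∎

Let $X^d(y)$ be the disjoint union of the sets $X_c(y)$ over all labels of rank $d$. Define $\rho_t^d(y)$ to be its total measure. This is a Borel function of $y$.

### C. Tiles

Fix $d$ and $y$. A *dyadic cube* is a product of half-open intervals $[k_i2^{-l},(k_i+1)2^{-l})$ with a common $l\ge0$. Any two dyadic cubes of the same dimension are nested or disjoint.

Consider a label $c$ of rank $d$, a patch $B$ of $c$, a point $x_0\in\mathbb Q^d$, and a dyadic cube $Q\subseteq[0,1)^{m-d}\times[0,\infty)$. Let $g(v)$ be the Newton node that solves $F_I(x,v)-y_I=0$ for $x$, starting at $x_0$. These data form a *tile* if:

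- **(T1)** For all $(v,q)\in\overline Q$, the value $g(v)$ is defined, the point $(g(v),v)$ lies in $B$, and $q\Delta<w$ at that point.
- **(T2)** $F(g(v),v)=y$ at the lowest corner of $Q$.

Condition (T1) is semi-decidable by Lemma II.1. Once it holds, (T2) is an exact equality test. So a seeded program lists the tiles, given $(\theta,d,y)$. The *graph* of a tile is the set $\{(g(v),v,q):(v,q)\in Q\}$, tagged with its label $c$.

**Lemma B.2.** *The graphs of the tiles have union $X^d(y)$. Any two graphs are nested or disjoint, and a program can decide which.*

*Proof.* On $U_c$, every row of $DF$ is a linear combination of the rows in $I$. Under (T1), the function $F_I(g(v),v)$ is constant. So $v\mapsto F(g(v),v)$ has derivative zero, and is constant over the convex set $\overline Q$. By (T2), the graph lies in $X_c(y)$.

Conversely, let $(x^*,v^*,q^*)\in X_c(y)$. Choose a patch containing $(x^*,v^*)$. The point $x^*$ is a nonsingular root of $F_I(\cdot,v^*)-y_I$, so some rational $x_0$ gives $g(v^*)=x^*$. The function $g$ is continuous on an open domain. Hence (T1) holds for every small enough dyadic cube containing $(v^*,q^*)$. The constancy just proved then gives (T2).

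Two graphs with different labels or disjoint cubes are disjoint. Otherwise the cubes are nested, say $Q'\subseteq Q$. The subset of $Q'$ on which $g(v)=g'(v)$ is relatively closed, by continuity. It is relatively open, by uniqueness in the implicit function theorem. So it is empty or all of $Q'$. Comparing $g$ and $g'$ at the lowest corner of $Q'$ decides which. ∎

We now make the graphs disjoint. Restricting a tile to a dyadic subcube gives another tile. When a new tile is listed, subdivide it until its cubes have side at most that of every cube kept so far. Keep those pieces whose graphs are not contained in a graph already kept. By Lemma B.2, each such piece is disjoint from all earlier ones.

The result is a finite or infinite list of tiles whose graphs $G_1,G_2,\dots$ partition $X^d(y)$ exactly. This list depends only on $(\theta,d,y)$.

Let $\ell_i>0$ be the volume of the cube $Q_i$, and put $b_i=\ell_1+\dots+\ell_{i-1}$. Projection to $(v,q)$ identifies the measure on $G_i$ with Lebesgue measure on $Q_i$. Therefore

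$$\sum_i\ell_i=\rho_t^d(y),$$

and the intervals $[b_i,b_i+\ell_i)$ partition $[0,\rho_t^d(y))$. In particular, $\rho_t^d(y)>0$ exactly when $y\in F(U_c)$ for some label $c$ of rank $d$. Together with Lemma B.1, this proves item 5 of the theorem.

### D. The Encoder and the Decoder

Let $Q_i$ have lowest corner $(v_i,q_i)$ and side $\delta_i$, so that $\ell_i=\delta_i^{\,m-d+1}$. Send $((x,v,q),\tau)\in G_i\times\mathbb I$ to

$$u=b_i+\ell_i\,\frac{q-q_i}{\delta_i},\qquad\sigma=\Big(\frac{v-v_i}{\delta_i},\ \tau\Big).\tag{3}$$

This is a bijection onto $[b_i,b_i+\ell_i)\times\mathbb I$. It preserves measure, since its determinant in $(v,q)$ has absolute value $\ell_i\delta_i^{-(m-d+1)}=1$. Taken over all $i$, these maps form a measure-preserving bijection

$$X^d(y)\times\mathbb I\;\longrightarrow\;[0,\rho_t^d(y))\times\mathbb I.\tag{4}$$

The program $\mathsf{enc}_t$ acts on $(r,\omega)$ as follows.

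1. Search for a label and patch $(c,B)$ with $(\omega_1,\dots,\omega_m)\in B$. Write this prefix as $(x,v)$, and the rest of the stream as $\tau$.
2. Diverge unless $r<w$. Let $d$ be the rank of $c$, and compute $y=F(x,v)$ and $q=r/\Delta$.
3. List the disjoint tiles for $(d,y)$ until one has label $c$, contains $(v,q)$ in its cube, and satisfies $g(v)=x$.
4. Return $(d,y,u,\sigma)$, using (3).

The program $\mathsf{dec}_t$ acts on $(d,y,u,\sigma)$ as follows.

1. List the same tiles until $b_i\le u<b_i+\ell_i$.
2. Invert (3) to recover $v$, $q$ and $\tau$.
3. Put $x=g(v)$ and $r=q\Delta$, and return the corresponding run.

The encoder halts exactly on $R^\circ$, because the graphs cover $X^d(y)$. The decoder halts exactly on $C_t$. They are mutually inverse because (4) is a bijection for each $(d,y)$. This proves item 1, and items 2 and 4 hold by construction.

Finally, let $h\ge0$ be a Borel function on codes. Integrate $h\circ\mathsf{enc}_t$ over the tail $\tau$, apply (2) in each cell, sum over labels, and use (4). This gives

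$$\int_{R^\circ}h\circ\mathsf{enc}_t\,d\Lambda=\sum_d\int\Big(\int_0^{\rho_t^d(y)}\!\!\int_{\mathbb I}h(d,y,u,\sigma)\,d\sigma\,du\Big)\mathcal H^d(dy)=\int_{C_t}h\,d\Gamma,$$

which is item 3. ∎

## Appendix C. Proof of Theorem IV.3

### A. Translators from Mixtures

A *mixture* is a finite list of triples $(\psi_j,Q_j,\alpha_j)$, for $1\le j\le L$. Here $\psi_j(\theta,v)$ is a tuple of $n+n'$ expressions, $Q_j$ is a rational box, and $\alpha_j>0$ is rational. A mixture determines a program $k$ that does the following.

1. Choose $j$ uniformly, and score $L\alpha_j$.
2. Draw $v$ uniformly from $Q_j$, and compute $(y,y')=\psi_j(\theta,v)$.
3. Run the program for $S$ on $(y,y')$, and return $(y,y')$ if it halts.

Let $k_1$ and $k_2$ be the variants of $k$ that return only $y$ and only $y'$. They have the same runs. Hence

$$T=T_{k_2,t}\circ T_{s,k_1}$$

is a translator from $s$ to $t$ that respects $S$. Let $T_1,T_2,\dots$ enumerate these translators over all mixtures.

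Fix $\theta$ with $[\![s]\!]$ and $[\![t]\!]$ finite. Let $\gamma\neq0$ be concentrated on $S$, with marginals $\gamma_1\le[\![s]\!]$ and $\gamma_2\le[\![t]\!]$. The main step is the following.

**Lemma C.1.** *For every $\varepsilon>0$, some mixture satisfies $\|[\![k_i]\!]-\gamma_i\|<\varepsilon$ for $i=1,2$, in total variation norm.*

Assume the lemma. By Theorem IV.1(3), each of $T_{k_1,s}$ and $T_{k_2,t}$ is undefined on a set of runs of $k$ with measure at most $\varepsilon$. The runs of $k$ have total measure at least $\gamma(S)-\varepsilon$. Thus

$$\Lambda(\operatorname{dom}T)=\Lambda(\operatorname{dom}T_{k_1,s}\cap\operatorname{dom}T_{k_2,t})\ge\gamma(S)-3\varepsilon.$$

Any $\gamma$ in the definition of $\operatorname{val}(S)$ may be restricted to $S$, so the theorem follows. It remains to prove Lemma C.1.

### B. Lifting to Traces

Let $X$ be the disjoint union of the cells of $s$, each with Lebesgue measure. A cell of dimension zero is a point of mass one. Let $F:X\to\mathbb R^n$ be the output map, and let $\mu$ be the measure with density $w$. Then $F_*\mu=[\![s]\!]$. Define $X',F',\mu'$ in the same way for $t$.

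Let $\mu_y$ and $\mu'_{y'}$ be regular conditional distributions given the outputs, and put

$$\tilde\gamma=\int\mu_y\otimes\mu'_{y'}\;\gamma(dy,dy').$$

The image of $\tilde\gamma$ under $F\times F'$ is $\gamma$. So it is concentrated on $\tilde S=(F\times F')^{-1}(S)$. Its marginals are at most $\mu$ and $\mu'$, and therefore have densities $f\in L^1(X)$ and $f'\in L^1(X')$.

### C. Charts

A *chart* is a tuple of expressions $\chi=(\chi_1,\chi_2)$ in $(\theta,v)$, together with a rational open box of values of $v$. We require that $\chi$ map this box into $\tilde S$, and into a single product of cells. There are countably many charts. The next proof uses a maximal nonsingular system of equations, a device familiar from Wilkie's work [24].

**Lemma C.2.** *The images of the charts cover $\tilde S$.*

*Proof.* Let $\zeta\in\tilde S$ lie in a product of cells, which is an open subset of some $\mathbb R^N$. Choose as many expressions $e_1,\dots,e_j$ as possible that vanish at $\zeta$ and have independent gradients there. These expressions may mention $\theta$.

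Select $j$ coordinates in which their Jacobian is invertible. Solve for these coordinates by a Newton node with a rational starting point. This gives expressions $\chi(v)$ in the remaining coordinates $v$, with $\chi(v^*)=\zeta$.

Let $e$ be any expression that vanishes at $\zeta$. We claim that $e\circ\chi$ vanishes near $v^*$. If not, Lemma A.1 gives an expression $g(v)$ with $g(v^*)=0$ and $\nabla g(v^*)\neq0$. Regard $g$ as a function on $\mathbb R^N$ that ignores the $j$ selected coordinates. Its gradient is independent of those of $e_1,\dots,e_j$, which contradicts maximality.

Now take the path followed by the program for $S$ on $(F\times F')(\zeta)$, and compose its guards with $F\times F'$. Along $\chi$ near $v^*$, the equality guards hold by the claim, and the strict guards hold by continuity. So $\chi$ maps a small rational box around $v^*$ into $\tilde S$. ∎

Call a point $v$ of a chart *regular* if both $D\chi_1(v)$ and $D\chi_2(v)$ are surjective. The regular points form an open set. By Sard's theorem, the critical values of all the maps $\chi_1$ form a null subset of $X$, and likewise for $\chi_2$ in $X'$. The marginals of $\tilde\gamma$ are absolutely continuous. Hence $\tilde\gamma$-almost every point is the image of a regular point of some chart.

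### D. Approximating the Marginals

*Proof of Lemma C.1.* Let $Q$ be a closed rational box with nonempty interior, consisting of regular points of a chart $\chi$. The images of the uniform distribution on $Q$ under the submersions $\chi_1$ and $\chi_2$ have densities. Let $\mathcal K\subseteq L^1(X)\times L^1(X')$ be the convex cone generated by all such pairs of densities. We show that $(f,f')$ lies in the closure of $\mathcal K$.

Suppose not. By the Hahn–Banach theorem there are bounded Borel functions $g$ on $X$ and $g'$ on $X'$ such that

$$\int_Q(g\circ\chi_1+g'\circ\chi_2)\,dv\ge0\quad\text{for all such }\chi\text{ and }Q,\tag{5}$$

while

$$\int\big(g(z)+g'(z')\big)\,\tilde\gamma(dz,dz')=\int fg+\int f'g'<0.\tag{6}$$

Let $v$ be a regular point such that $z=\chi_1(v)$ and $z'=\chi_2(v)$ are Lebesgue points of $g$ and $g'$. Let $m$ be the dimension of the cell containing $z$. Take a rational cube $Q\ni v$ of small side $\delta$.

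Near $v$, complete $\chi_1$ to a diffeomorphism by adding coordinates, and then integrate those coordinates out. This shows that the image under $\chi_1$ of the uniform distribution on $Q$ is supported within distance $C\delta$ of $z$, and has density at most $C\delta^{-m}$. The constant $C$ does not depend on $\delta$. Since $z$ is a Lebesgue point, the average of $g\circ\chi_1$ over $Q$ tends to $g(z)$ as $\delta\to0$. The same holds for $g'$. By (5),

$$g(z)+g'(z')\ge0.$$

Almost every point is a Lebesgue point, and the marginals of $\tilde\gamma$ are absolutely continuous. So this inequality holds $\tilde\gamma$-almost everywhere, which contradicts (6).

Therefore some finite combination of the generators, with positive rational coefficients $\alpha_j$, is within $\varepsilon$ of $(f,f')$ in each component. Let $\chi^j$ and $Q_j$ be the charts and boxes that it uses. Take the mixture with these boxes and coefficients, and with $\psi_j=(F\times F')\circ\chi^j$. Its test for $S$ always succeeds, because charts map into $\tilde S$. Pushing forward along $F$ and $F'$ does not increase total variation norm. Hence $\|[\![k_i]\!]-\gamma_i\|<\varepsilon$ for $i=1,2$. ∎
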